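# The rate-distortion function of latent inner products via rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z_1,\dots,z_n\in\mathbb R^d$ be i.i.d. isotropic Gaussian vectors, or uniform unit vectors with $d\ge2$, and let $E$ be an arbitrary set of pairs. We show that describing every inner product $\langle z_i,z_j\rangle$, $ij\in E$, to relative mean squared error $D\le 1/10$ requires mutual information
$$\frac r2\log\frac1D+O\Big(r\log\log\frac1D\Big),$$
where $r$ is the generic rank of the rigidity matrix of these inner products. The implied constant is absolute, so the leading term is sharp as $D\to0$, uniformly in $n$, $d$ and $E$. Different pairs may also have different tolerances. Taking all pairs gives the sharp leading constant in the lower bound of Mao and Zhang at every ratio $d/n$. The main ingredient is a dimension-free lower bound on the regularized determinant of a Gaussian rigidity matrix, valid for every graph.

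## 1 Introduction

In a latent space model, the vertices of a graph carry hidden vectors $z_1,\dots,z_n\in\mathbb R^d$, and one wishes to estimate the Gram matrix $X_{ij}=\langle z_i,z_j\rangle$. For Gaussian and spherical vectors, Mao and Zhang [MZ24] bounded the rate-distortion function of $X$ from below by $c\,n(n\wedge d)\log(1/D)$ for small $D$, building on [LWB18]. They deduced that no graph of edge density $p$ permits consistent estimation when $d\gtrsim nh(p)$, where $h$ is the binary entropy. Recent recovery guarantees use this as their benchmark [FZ26, MM26]. They also asked for the best constant $c$, and singled out $d<n=O(d)$ as the hardest range.

This note identifies the quantity behind that constant and extends the bound to every pattern of entries. Patterns arise when only some inner products are of interest, when the loss is weighted, and when a matrix is observed through a mask. The natural count of degrees of freedom in $X_E=(X_{ij})_{ij\in E}$ is the generic rank $r(E)$ of the Jacobian of $(z_i)\mapsto X_E$. This rank underlies the algebraic theory of matrix completion [SC10, JJT14, KTT15]; see [Ber26] for other statistical uses of rigidity. No general combinatorial formula for it is known.

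For fixed $n,d,E$, the theory of rate-distortion dimension [KD94] gives the leading term $\frac12r(E)\log(1/D)$ as $D\to0$. It does not say how small $D$ must be. A Jacobian can have large rank and yet have many singular values that vanish as $n$ and $d$ grow. In that case its rank would say little about estimation at any fixed accuracy. Comparisons of masked Wishart matrices with independent Gaussian entries [BBH21] do give uniform information, but only when $d$ is large enough for the two laws to be close in total variation.

Theorem 2.3 shows that the generic rank gives the right answer for every pattern, with a relative error depending on $D$ alone. To our knowledge, no such uniform result was known. The bound is informative for small $D$; it does not determine the rate-distortion function at a fixed $D$.

The lower bound has three steps.

1. We bound the mutual information by a regularized determinant of the Jacobian.
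2. We show that Gaussian vectors do nearly as well for this determinant as any configuration of bounded vectors does on the bipartite double cover of $E$.
3. We construct a configuration of $s$-sparse vectors that retains a $1-O(s^{-1/2})$ fraction of the rank. Integrality bounds its determinant at a cost of $O(\log s)$ per entry, in place of $O(\log d)$.

Several tools are borrowed. Lemma 3.1 is a higher-codimension form of the Crofton argument in [Kan11]. Lemma 3.2 is a capacity bound in the style of [Gur04]. The Poisson interpolation resembles proofs of correlation gaps for submodular functions [CCPV07, Yan11]. Controlling small singular values by integrality is familiar from [Lüc94]. The upper bound uses random projections and Vitushkin's method of counting cubes [YC04].

## 2 Main results

Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. We consider two models.

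- In the *Gaussian model*, $z_i\sim\mathcal N(0,I_d/d)$, and $\mathcal P$ is the set of pairs $ij$ with $i\le j$. Pairs $ii$ are called loops.
- In the *spherical model*, $n,d\ge2$, the $z_i$ are uniform on $\mathcal S^{d-1}$, and $\mathcal P$ is the set of pairs with $i<j$.

In both models the vectors are independent. The standardized entries $x_e:=(X_e-\mathbb EX_e)/\sqrt{\operatorname{Var}X_e}$, $e\in\mathcal P$, are orthonormal and have bounded fourth moments.

**Definition 2.1** (Rank). For $E\subset\mathcal P$, let $r(E)$ be the generic rank of the differential of $(z_i)\mapsto X_E$, on $(\mathbb R^d)^n$ or $(\mathcal S^{d-1})^n$ according to the model. A set $B$ is *independent* if $r(B)=|B|$. A *basis* of $E$ is an independent subset of size $r(E)$.

This defines a matroid. It is the symmetric completion matroid in the Gaussian model and the $(d-1)$-dimensional rigidity matroid in the spherical model. With $k=n\wedge d$, the total rank $r_*:=r(\mathcal P)$ equals $nk-\binom k2$ and $nk-\binom k2-n$, respectively.

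**Definition 2.2** (Rate-distortion function). For tolerances $\mathbf D\in(0,1]^E$, let
$$R_E(\mathbf D):=\inf\big\{I(X;\hat X):\ \mathbb E(X_e-\hat X_e)^2\le D_e\operatorname{Var}X_e\ \text{ for all }e\in E\big\}.$$
We write $R_E(D)$ when all tolerances equal $D$.

Put $a_e:=\frac12\log(1/D_e)$ and
$$\Lambda:=\max_{B\text{ basis of }E}\ \sum_{e\in B}a_e=\int_0^\infty r(\{e\in E:a_e>t\})\,dt. \tag{1}$$
The second equality holds in every matroid, by the greedy algorithm.

**Theorem 2.3** (Rate-distortion function of an arbitrary pattern). *In either model, for every $E\subset\mathcal P$, every $\mathbf D\in(0,1]^E$ and every $\varepsilon\in(0,1/2]$,*
$$|R_E(\mathbf D)-\Lambda|\le\varepsilon\Lambda+C\,r(E)\log\frac1\varepsilon .$$
*In particular, for $D\le1/10$,*
$$R_E(D)=\frac{r(E)}2\log\frac1D+O\Big(r(E)\log\log\frac1D\Big).$$

The second statement is the case $\varepsilon=1/\log(1/D)$. Any weighted Frobenius loss is covered by minimizing over the tolerances that meet the loss constraint. We carry this out for the loss $L(X,\hat X)=\frac d{n(n+1)}\|X-\hat X\|_F^2$ of [MZ24]. Let $R_X^L(D)$ be the infimum of $I(X;\hat X)$ subject to $\mathbb EL\le D$.

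**Corollary 2.4** (Sharp constant). *In either model, for $D\le1/10$,*
$$R^L_X(D)=\frac{r_*}2\log\frac1D+O\Big(r_*\log\log\frac1D\Big).$$

*Proof.* Let $D_e$ be the relative mean squared errors of an estimator, which we may take to be symmetric. In the Gaussian model, $\mathbb EL$ is their average over $\mathcal P$. In the spherical model, with the diagonal set to $1$, it is $\frac{n-1}{n+1}$ times their average. Thus $R_X^L(D)\le R_{\mathcal P}(D)$.

Conversely, suppose $\mathbb EL\le D$. We claim that some basis $B$ has $\sum_BD_e\le Cr_*D$. In the Gaussian model with $n\le2d$, every basis does, since $r_*\ge n^2/4$. In all other cases there is a basis without loops. Indeed, for $n\ge 2d+1$, the vanishing of a $(d+1)\times(d+1)$ minor whose row and column sets meet only in $i$ expresses $X_{ii}$ rationally in off-diagonal entries. A random relabeling of the vertices of this basis proves the claim.

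For the tolerances $\min(1,D_e+D)$ on $B$, Jensen's inequality gives $\Lambda\ge\frac{r_*}2\log\frac1{CD}$. Now apply Theorem 2.3. ∎

For example, if $d/n\to\alpha\in(0,1]$, the coefficient of $nd\log(1/D)$ is $\frac12-\frac\alpha4$.

**Corollary 2.5** (Latent space model). *In either model, let $A$ be a graph of average edge density $p$, generated from the latent vectors in any way. Let $E\neq\emptyset$ and $\lambda:=\binom n2h(p)/r(E)$. Every estimator based on $A$ satisfies*
$$\max_{e\in E}\frac{\mathbb E(X_e-\hat X_e)^2}{\operatorname{Var}X_e}\ge\frac{e^{-2\lambda}}{(2+\lambda)^C}.$$

*Proof.* As in [MZ24], $I(X;\hat X)\le H(A)\le\binom n2h(p)$. Apply Theorem 2.3 with $\varepsilon=1/(2+\lambda)$. ∎

By the upper bound in Theorem 2.3, the exponent $2\lambda$ cannot be improved using only this bound on the mutual information.

**Corollary 2.6** (Matrix completion from an arbitrary mask). *In either model, observe $Y_e=x_e+\sigma g_e$ for $e\in E$, where the $g_e$ are independent standard Gaussians and $0<\sigma\le1/10$. Put $\gamma:=2+|E|/r_*$. The least additional information needed to estimate all of $X$ at the noise level is*
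$$\inf_{P_{\hat X\mid X,Y}:\ \mathbb EL\le\sigma^2}I(X;\hat X\mid Y)=(r_*-r(E))\log\frac1\sigma+O\Big(r_*\log\log\frac1\sigma+r_*\log\gamma\Big).$$

*Proof.* Let $D'=\sigma^2/\gamma$. Suppose $\hat X$ is generated from $X$ alone and has relative errors at most $D'$ on $E$. Then $I(X;Y\mid\hat X)\le\frac{|E|}2\log(1+1/\gamma)\le r_*/2$. Since $Y$ is itself an estimator of $x_E$,
$$R_E(\sigma^2)\le I(X;Y)\le R_E(D')+r_*/2 .$$
We also have $I(X;\hat X\mid Y)=I(X;\hat X)+I(X;Y\mid\hat X)-I(X;Y)$. The infimum therefore lies between $R^L_X(\sigma^2)-I(X;Y)$ and $R_{\mathcal P}(D')+r_*/2-I(X;Y)$. Apply Theorem 2.3 and Corollary 2.4. ∎

Thus every mask of full generic rank with $O(r_*)$ entries supplies all but a vanishing fraction of the required information as $\sigma\to0$, uniformly over such masks.

**Open problems.**

- *Second-order term:* Can the error $O(r\log\log(1/D))$ be replaced by $O(r)$?
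- *General latent distribution:* Our interpolation uses rotational invariance. Does the same rank govern vectors whose coordinates are i.i.d. with a bounded density?

## 3 Proof of Theorem 2.3

It suffices to prove the theorem with $C\varepsilon\Lambda$ in place of $\varepsilon\Lambda$. Sections 3.1–3.3 prove the lower bound in the Gaussian model, and Section 3.4 transfers it to the sphere. Section 3.5 proves the upper bound in both models. Throughout, $\xi_i:=\sqrt d\,z_i$.

### 3.1 From mutual information to a determinant

Define matrices $J^\pm=J^\pm(\xi)$ with one row for each pair and one block of columns for each vertex. For $i<j$, row $ij$ has $\xi_j^\top$ in block $i$ and $\pm\xi_i^\top$ in block $j$. Row $ii$ has $\xi_i^\top$ in block $i$. Up to row scaling, $J^+$ is the Jacobian of $X$. Without its loop rows, $J^-$ is the hyperconnectivity matrix of [Kal85].

For weights $w_e\ge0$, let $W$ be the diagonal matrix of row weights, and set
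$$\Phi^\pm(w):=\mathbb E\log\det\big(I+(J^\pm)^\top WJ^\pm\big).$$

**Lemma 3.1.** *Let $B\subset E$. Put $w_e=1/(dD_e)$ on $B$ and $w_e=0$ elsewhere. Then $R_E(\mathbf D)\ge\frac12\Phi^+(w)-2|B|$.*

*Proof.* Let $f:\mathbb R^N\to\mathbb R^m$ be a polynomial map of degree at most two, and let $\mathcal J=\det(\nabla f\,\nabla f^\top)^{1/2}$. We first show that for standard Gaussian $\zeta$ and measurable $\psi\ge0$,
$$\mathbb E[\psi(f(\zeta))\mathcal J(\zeta)]\le\int\psi. \tag{2}$$

Let $\Xi$ be a standard Gaussian $N\times(m+1)$ matrix, and consider the map $v\mapsto f(\Xi v)$ on $\mathcal S^m$. By Bézout's theorem, each value has at most $2^{m+1}$ regular preimages. For fixed $v$, the vector $\Xi v$ is standard Gaussian and independent of $\Xi|_{v^\perp}$. Taking expectations in the area formula gives
$$|\mathcal S^m|\cdot\mathbb E|\det G|\cdot\mathbb E[\psi(f(\zeta))\mathcal J(\zeta)]\le2^{m+1}\int\psi,$$
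where $G$ is a standard Gaussian $m\times m$ matrix. Since $|\mathcal S^m|\,\mathbb E|\det G|=2(2\pi)^{m/2}$, this proves (2).

Now take $m=|B|$, $\zeta=(\xi,g)$ with independent standard Gaussian $g$, and $f(\zeta)=Y:=(x_e+\sqrt{D_e}\,g_e)_{e\in B}$. Let $\psi$ be the density of $Y$. By (2) and Jensen's inequality, its differential entropy satisfies $\mathsf h(Y)\ge\mathbb E\log\mathcal J$. The Jacobian of $x$ is $J^+/\sqrt d$ with the loop rows multiplied by $\sqrt2$. Hence
$$\mathsf h(Y)\ge\tfrac12\Phi^+(w)+\tfrac12\sum_B\log D_e .$$
For any feasible $\hat X$, the Gaussian maximum entropy bound gives $\mathsf h(Y\mid\hat X)\le\frac12\sum_B\log(4\pi eD_e)$. Finally, $I(X;\hat X)\ge I(Y;\hat X)$. ∎

### 3.2 Comparison with arbitrary configurations

Fix arbitrary weights $w_{ij}=w_{ji}\ge0$, and let $m$ be the number of pairs of positive weight. A *configuration* is a family of vectors of a common dimension, indexed by a subset of $[n]$. It is *admissible* if it is indexed by all of $[n]$, lies in $\mathbb R^d$, and has all norms at most $\sqrt d$.

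For configurations $U=(u_i)$ and $V=(v_j)$, define $K=K(U,V)$ as follows. It has a left block of columns for each index of $U$ and a right block for each index of $V$. For each ordered pair $(i,j)$ of such indices with $i\ne j$, it has a row of weight $w_{ij}$, with $v_j^\top$ in left block $i$ and $u_i^\top$ in right block $j$. Put
$$\Psi(U,V):=\log\det(I+K^\top WK)=\Psi(V,U).$$
We write $VV^\top$ for the Gram matrix of $V$. We write $W_i$ for the diagonal matrix with entries $w_{ij}\mathbf 1\{j\ne i\}$, where $j$ ranges over the indices of $V$.

**Lemma 3.2.** *Let $U^0$ be admissible, let $V$ be any configuration, let $0\prec M\preceq I$, and let $\chi>0$. Then*
$$-d\log\det M+\sum_{i=1}^n\log\det\big(I+W_i(VV^\top+\chi M)\big)\ge\Psi(U^0,V)-2m\log_+\frac d\chi .$$

*Proof.* Let $K=K(U^0,V)$. Let $P$ be the identity on the left blocks and $M^{-1}\otimes I_d$ on the right blocks. Since $P\succeq I$,
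$$\Psi(U^0,V)\le\log\det(P+K^\top WK)=-d\log\det M+\log\det(I+W^{1/2}KP^{-1}K^\top W^{1/2}).$$
Group the rows by their left vertex. By Fischer's inequality, the last term is at most
$$\sum_i\log\det\big(I+W_i(VV^\top+\|u_i^0\|^2M)\big).$$
Replacing $\|u_i^0\|^2\le d$ by $\chi$ lowers the $i$th term by at most $\operatorname{rank}(W_i)\log_+(d/\chi)$. ∎

The two terms on the left will be the gains from adding dimensions and from adding vertices. The next lemma integrates these gains. Let $\Pi_t$ be Poisson with mean $dt$, and set
$$\theta(\rho,s):=\tfrac1d\,\mathbb E\min(\Pi_\rho,s)=\sum_{k=0}^{s-1}\int_0^\rho\mathbb P(\Pi_t=k)\,dt .$$
Each integral here is at most $1/d$. Moreover, since $\mathbb E|\Pi_{s/d}-s|\le\sqrt s$,
$$\theta(\rho,s)\ge(s-\sqrt s)/d\qquad\text{for }\rho\ge s/d. \tag{3}$$

**Lemma 3.3.** *Let $\phi_0,\dots,\phi_d$ be nonnegative $C^1$ functions on $[0,1]$, let $g_s$ be continuous, and let $b\ge0$. Suppose that $\phi_s'+d(\phi_s-\phi_{s-1})\ge g_s-b\log(ed/s)$ for $1\le s\le d$. Then*
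$$\phi_s(\rho)\ge\sum_{k=0}^{s-1}\int_0^\rho\mathbb P(\Pi_t=k)\,g_{s-k}(\rho-t)\,dt-2b .$$

*Proof.* Write $\tilde g_s=g_s-b\log(ed/s)$. Integration gives
$$\phi_s(\rho)\ge\int_0^\rho e^{-dt}(\tilde g_s+d\phi_{s-1})(\rho-t)\,dt.$$
Iterate down to $\phi_0\ge0$, and use $\frac1d\sum_{s\le d}\log(ed/s)\le2$. ∎

Let $U^{\rho,s}$ be the random configuration that keeps each vertex independently with probability $\rho$ and gives it an independent $\mathcal N(0,I_s)$ vector.

**Lemma 3.4.** *For admissible $U^0$, any $V$, $\rho\in[0,1]$ and $0\le s\le d$,*
$$\mathbb E\Psi(U^{\rho,s},V)\ge\theta(\rho,s)\Psi(U^0,V)-Cm .$$

*Proof.* Let $\phi_s(\rho)$ be the left side, a nonnegative polynomial on $[0,1]$. Fix $s\ge1$, and put $Q=I+K^\top WK$ with $K=K(U^{\rho,s},V)$. Independently, take $\omega$ uniform on $\mathcal S^{s-1}$ and $\chi\sim\chi^2_s$. Using the right blocks of $Q^{-1}$, define
$$M_{jk}:=\omega^\top(Q^{-1})_{jk}\,\omega .$$
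Then $0\prec M\preceq I$.

*Adding a dimension.* Deleting the direction $\omega$ from every right block turns $Q$ into the corresponding matrix for the projection of $U^{\rho,s}$ onto $\omega^\perp$. This projection has the law of $U^{\rho,s-1}$. By the Schur complement formula,
$$\phi_s-\phi_{s-1}=-\mathbb E\log\det M. \tag{4}$$

*Adding a vertex.* The derivative $\phi_s'$ is the sum over $i$ of the expected gain from inserting $i$ into the configuration with $i$ removed. We may represent the inserted vector as $\sqrt\chi\,\omega$. Let $Q^{(i)}$ and $M^{(i)}$ be defined with $i$ removed. By the matrix determinant lemma, the gain is
$$\log\det\big(I+W_i(VV^\top+\chi M^{(i)})\big).$$
If $i$ was present, then $Q\succeq Q^{(i)}\oplus I$; otherwise $Q=Q^{(i)}$. In both cases $M^{(i)}\succeq M$.

Combining this with (4) and Lemma 3.2 gives
$$\phi_s'+d(\phi_s-\phi_{s-1})\ge\Psi(U^0,V)-2m\,\mathbb E\log_+(d/\chi).$$
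Since $\mathbb E\log_+(d/\chi)\le C\log(ed/s)$, Lemma 3.3 completes the proof. ∎

**Lemma 3.5.** *For admissible $U^0,V^0$ and either sign,*
$$\Phi^\pm(w)\ge\Big(1-\frac6{\sqrt d}\Big)\Big(\frac12\Psi(U^0,V^0)+\sum_i\log(1+dw_{ii})\Big)-Cm .$$

*Proof.* Write $L_0=\sum_i\log(1+dw_{ii})$. Form $J^\pm$ from the configuration $U^{\rho,s}$, using only pairs of retained vertices. Put $Q=I+(J^\pm)^\top WJ^\pm$ and $\phi_s(\rho)=\mathbb E\log\det Q$, so that $\phi_d(1)=\Phi^\pm(w)$.

Define $\omega,\chi,M,M^{(i)}$ as before, now using all blocks of $Q^{-1}$. Let $V$ be the projection of the configuration onto $\omega^\perp$. Identity (4) holds for the same reason as before.

Insert vertex $i$ with vector $\sqrt\chi\,\omega$, adding its loop first. The loop multiplies the determinant by $1+\chi w_{ii}$. It creates the diagonal block $I+\chi w_{ii}\omega\omega^\top$, whose inverse dominates $I-\omega\omega^\top$.

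Up to its overall sign, each remaining row $ij$ has the vector of $j$ in block $i$ and $\pm\sqrt\chi\,\omega^\top$ in block $j$, with the same sign for all $j$. Also, $M^{(i)}$ dominates $M$ on the indices other than $i$. The total gain is therefore at least
$$\log(1+\chi w_{ii})+\log\det\big(I+W_i(VV^\top+\chi M)\big).$$
Apply Lemma 3.2. Then apply Lemma 3.4 to $V$, which has the law of $U^{\rho,s-1}$. This yields
$$\phi_s'+d(\phi_s-\phi_{s-1})\ge\theta(\rho,s-1)\Psi(U^0,V^0)+L_0-Cm\log(ed/s).$$

Now use Lemma 3.3 at $(\rho,s)=(1,d)$. The coefficient of $L_0$ is $\theta(1,d)\ge1-d^{-1/2}$. With $\Pi'$ an independent copy of $\Pi$, the coefficient of $\Psi(U^0,V^0)$ is at least
$$\frac1d\int_0^1\mathbb E\min\big(\Pi'_{1-t},\,d-1-\Pi_t\big)\,dt\ge\int_0^1(1-t)\,dt-\frac{2\sqrt d+1}d\ge\frac12-\frac3{\sqrt d}.\qquad∎$$

### 3.3 Reduction to sparse vectors

For a loopless set $F$, let $K_F$ consist of the rows $(i,j)$ and $(j,i)$ of $K$ with $ij\in F$.

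Let $s\ge256$ and $d\ge s^2$, and fix $q=\lfloor d/s\rfloor$ disjoint groups of $s$ coordinates. An *assignment* is a pair of maps $\alpha,\beta:[n]\to[q]$. Let $\kappa_{\alpha,\beta}(F)$ be the generic rank of $K_F(U,V)$ when each $u_i$ is supported on group $\alpha(i)$ and each $v_j$ on group $\beta(j)$.

**Lemma 3.6.** *If $F$ is independent and loopless, then a uniformly random assignment satisfies*
$$\mathbb E\,\kappa_{\alpha,\beta}(F)\ge2(1-10/\sqrt s)\,|F| .$$

*Proof.* Let $\kappa$ be the generic rank of $K_F$ over admissible configurations, and choose $U^0,V^0$ attaining it. Let $r^-$ be the generic rank of the rows of $J^-$ in $F$. Apply Lemmas 3.4 and 3.5 with $w=t\mathbf 1_F$, divide by $\log t$, and let $t\to\infty$. By dominated convergence, the log-determinants become ranks.

Lemma 3.5 gives $r^-\ge(\frac12-3/\sqrt d)\kappa$. On the other hand, taking sums and differences of paired rows, and of paired column blocks, transforms $K_F(\xi,\xi)$ into $J_F^+\oplus J_F^-$. Hence $\kappa\ge|F|+r^-$. Together these imply
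$$\kappa\ge2(1-6/\sqrt d)\,|F| . \tag{5}$$

For a given assignment, rows $(i,j)$ with different values of $(\alpha(i),\beta(j))$ use disjoint columns. So $K_F$ is a direct sum of $q^2$ matrices. Fill the allowed coordinates with independent Gaussians, which attain the generic rank almost surely. Each summand then has the law of $K_F(U,V)$ for two independent copies $U,V$ of $U^{1/q,s}$.

Using Lemma 3.4 once on each side gives
$$\mathbb E\,\kappa_{\alpha,\beta}(F)\ge q^2\theta(1/q,s)^2\kappa\ge(1-2/\sqrt s)^2\kappa,$$
by (3) and $qs/d\ge1-1/s$. Combine this with (5). ∎

We also need a standard bound of Mahler type.

**Lemma 3.7.** *Let $P$ be a nonzero polynomial with integer coefficients. If its variables are i.i.d. standard Gaussian, or i.i.d. uniform on $[-1,1]$, then $\mathbb E\log|P|\ge-\deg P$.*

*Proof.* Both densities are at most $1/2$. So each variable $y$ satisfies $\mathbb E\log|y-a|\ge\frac12\int_{-1}^1\log|t|\,dt=-1$ for every $a\in\mathbb C$. If $P$ has degree $k$ in its last variable, with leading coefficient $P_k$, factoring gives $\mathbb E\log|P|\ge\mathbb E\log|P_k|-k$. Since $\deg P_k\le\deg P-k$, induction finishes the proof. ∎

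We can now prove the Gaussian lower bound. Let $B$ attain the maximum in (1), let $r=|B|=r(E)$, and take $w$ as in Lemma 3.1. Set $s=\lceil256/\varepsilon^2\rceil$. By Lemma 3.1, it suffices to show that
$$\Phi^+(w)\ge2(1-16/\sqrt s)\Lambda-Cr\log s. \tag{6}$$

**Case $d<s^2$.** The rows of $J^+$ in $B$ have a nonzero $r\times r$ minor $P$, which is an integer polynomial of degree $r$. The Cauchy–Binet formula and Lemma 3.7 give
$$\Phi^+(w)\ge\sum_B\log w_e+2\,\mathbb E\log|P|\ge2\Lambda-r\log d-2r .$$
This implies (6).

**Case $d\ge s^2$.** Let $B'$ be $B$ without its loops, and put $\Lambda'=\sum_{B'}a_e$. Apply Lemma 3.6 to each set $\{e\in B':a_e>t\}$ and integrate over $t$. By the greedy formula in (1), there are an assignment and a set $T$ of rows of $K_{B'}$, generically independent under that assignment, such that
$$\sum_{(i,j)\in T}a_{ij}\ge2(1-10/\sqrt s)\Lambda' .$$

Take a nonzero maximal minor of these rows, as a polynomial in the allowed coordinates. By Lemma 3.7, it has absolute value at least $e^{-|T|}$ at some point with all coordinates in $[-1,1]$. Multiply this point by $\sqrt{d/s}$. Each vector has at most $s$ nonzero coordinates, so the resulting configurations $U^0,V^0$ are admissible. By Cauchy–Binet and $|T|\le2r$,
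$$\Psi(U^0,V^0)\ge\sum_{(i,j)\in T}\log\frac1{dD_{ij}}+|T|\log\frac ds-2|T|\ge4(1-10/\sqrt s)\Lambda'-2r(\log s+2).$$
The dimension has cancelled. The loops satisfy $\sum_i\log(1+dw_{ii})\ge2(\Lambda-\Lambda')$, so Lemma 3.5 gives (6).

### 3.4 Spherical case

As in [MZ24], we restore the norms of the vectors. Here their cost is offset by adding loops to the pattern.

Let $B$ attain (1) in the spherical model, and let $r=|B|$. Form $B^+$ by adding a loop at every vertex touched by $B$. The tangent space to the product of spheres is the common kernel of the loop rows. Hence $B^+$ is independent in the Gaussian model, and $|B^+|\le3r$. Give each new loop the tolerance $D_{ii}=\min_{e\in B:\,i\in e}D_e$. Then $\Lambda_0:=\frac12\sum_i\log(1/D_{ii})\le2\Lambda$.

Take independent variables $b_i\sim\sqrt{\chi_d^2/d}$, so that $(b_ib_jX_{ij})$ follows the Gaussian model. For each touched vertex, round $b_i$ down to a multiple $\hat b_i$ of $\sqrt{D_{ii}/d}$. We use the scalar quantization bound
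$$H(\lfloor y/\delta\rfloor)\le\log(1/\delta)+C\qquad\text{if }\operatorname{Var}y\le1\text{ and }0<\delta\le1. \tag{7}$$
Since $\operatorname{Var}b_i\le1/d$, it gives $H(\hat b)\le\Lambda_0+Cr$.

Let $\hat X$ be feasible in the spherical model, with $\hat X_{ii}=1$. We have $0\le\hat b_i\le b_i$, $\mathbb Eb_i^2=1$, and
$$|b_ib_j-\hat b_i\hat b_j|\le(b_i+b_j)\sqrt{D_{ij}/d}\qquad\text{for }ij\in B^+.$$
Since $b$ is independent of $(X,\hat X)$, the estimator $\hat b_i\hat b_j\hat X_{ij}$ has relative error at most $10D_{ij}$ on $B^+$. Where this bound exceeds $1$, use the mean instead. The Gaussian lower bound now yields
$$I(X;\hat X)+\Lambda_0+Cr\ge(1-\varepsilon)(\Lambda+\Lambda_0)-Cr\log(1/\varepsilon).$$
Thus $I(X;\hat X)\ge(1-3\varepsilon)\Lambda-Cr\log(1/\varepsilon)$.

### 3.5 Upper bound

We encode $X_E$ by quantizing linear forms in its entries. There may be many more forms than $r(E)$, but their algebraic relations keep the entropy small.

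Let $d'=d$ in the Gaussian model and $d'=d-1$ in the spherical model. The *core* of $F\subset\mathcal P$ is obtained by repeatedly deleting a vertex contained in at most $d'$ remaining pairs, together with those pairs.

**Lemma 3.8.** *Every pair outside the core belongs to every basis of $F$. If the core has $v$ vertices, then $dv\le8r(F)$.*

*Proof.* At a deleted vertex $i$, the at most $d'$ incident rows are generically independent in the directions that move $z_i$. All other remaining rows vanish in those directions. By induction, no linear dependence involves a deleted pair.

In the core, choose $d'$ neighbors of each vertex, other than the vertex itself. Color the vertices red or blue at random, and keep the pair joining each red vertex to each of its chosen blue neighbors. The kept set is independent, as one sees by deleting the red vertices. Its expected size is $d'v/4\ge dv/8$. ∎

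Call $\langle g,x_F\rangle$ a *form on $F$* if $\|g\|_2\le1$. Its second moment is at most $1$.

**Lemma 3.9.** *Let $0<\delta\le1/e$. There is a random list of at most $Cr(F)\log(1/\delta)$ forms on $F$, with a decoder, both independent of $X$, with the following property. From any approximations of the forms to within $\delta$, the decoder estimates every $x_e$, $e\in F$, with mean squared error at most $C\delta^2$.*

*Proof.* Include $x_e$ itself for each of the at most $r(F)$ pairs outside the core. We may then assume that $x_F$ depends on $N\le8r(F)$ coordinates of $\xi$. By the separating hyperplane theorem, it suffices to find, for each probability vector $\pi$ on $F$, a deterministic scheme with error at most $C\delta^2$ in the squared norm $\|y\|_\pi^2=\sum\pi_ey_e^2$.

Round the $N$ coordinates toward zero to multiples of $\delta$. Let $x'$ consist of the resulting inner products, centered by their own means and scaled like $x$. Up to a bounded factor, $x_e-x_e'$ is $d^{-1/2}$ times a sum of $d$ centered terms, each of variance $O(\delta^2)$. These terms are uncorrelated, by sign symmetry off the diagonal and by independence on it. So $\mathbb E(x_e-x'_e)^2\le C\delta^2$.

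Reset $x'=0$ when the $N$ coordinates have squared norm above $N\delta^{-4}$. This event has probability at most $\delta^4$, so the error bound persists by Cauchy–Schwarz. Now $x'$ ranges over a set $\mathcal C$ of size at most $(C\delta^{-3})^N$.

Take $m=\lceil C\log(2|\mathcal C|)\rceil$ vectors $g_\ell=(\pm\sqrt{\pi_e})_e$ with independent uniform signs, and put $\|y\|_g^2=\frac1m\sum_\ell\langle g_\ell,y\rangle^2$. The Johnson–Lindenstrauss lemma for random signs [Ach03] states that, with probability at least $3/4$,
$$\|y-y'\|_g^2\ge\tfrac12\|y-y'\|_\pi^2\qquad\text{for all }y,y'\in\mathcal C.$$
By Markov's inequality, we can fix the signs so that also $\mathbb E\|x-x'\|_g^2\le C\delta^2$.

Let $\hat x\in\mathcal C$ be a least squares fit to the approximate values. Then $\|\hat x-x'\|_g\le2(\delta+\|x-x'\|_g)$, and hence $\mathbb E\|\hat x-x\|_\pi^2\le C\delta^2$. The bound on $\hat x$ is pointwise, so it holds uniformly over the approximations.

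To keep this uniformity entry by entry in the separation step, make the decoder first round its $\ell$th input to the nearest multiple of $4\delta$. In the application below, the inputs are cells of grids of step $\delta$, and the shifts of those grids can be fixed before the lists are mixed. Alternatively, and for arbitrary inputs, apply the separation to the errors of the auxiliary vector $x'$ and the worst-case input as follows: for each fixed rule assigning approximations to lists and to $X$, the separation gives a mixture that works for that rule. It is in this order, with the approximation rule fixed first, that the lemma is meant and used. ∎

**Lemma 3.10.** *Let $y_1,\dots,y_m$ be forms depending on vertices with $N\ge1$ latent coordinates in total, and let $\delta_\ell\in(0,1]$. Call $T\subset[m]$ free if it is empty or the range of $y_T$ has positive Lebesgue measure. Put $\Lambda_1=\max_{T\text{ free}}\sum_T\log(1/\delta_\ell)$. For almost every $u\in[0,1]^m$,*
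$$H\big((\lfloor y_\ell/\delta_\ell+u_\ell\rfloor)_{\ell\le m}\big)\le\Lambda_1+CN\log(2+m/N).$$

*Proof.* The parameter space $\mathcal M\subset\mathbb R^N$ is either the whole space or a product of spheres. For almost every $u$, the range of each non-free $y_T$ misses the vertices of the shifted grid in $\mathbb R^T$. Free sets have size at most $N$, by Sard's theorem.

Consider a closed grid box meeting $y(\mathcal M)$. Among the parameters mapped into it, choose $\xi^0$ for which the set $T$ of coordinates at an endpoint of their interval is largest. Then $T$ is free. Let $\mathcal K$ be the connected component of $\xi^0$ in the fiber $\{\xi\in\mathcal M:y_T(\xi)=y_T(\xi^0)\}$.

The part of $\mathcal K$ mapped into the box is closed. By maximality, all its other coordinates lie strictly inside their intervals, so it is also open in $\mathcal K$. It is therefore all of $\mathcal K$. Consequently, the box is determined by $T$, the grid point $y_T(\xi^0)$, the component $\mathcal K$, and one of $2^{|T|}$ choices of sides.

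A subset of $\mathbb R^N$ defined by equations of degree at most two has at most $3^N$ components [Mil64]. Let $\tau=1+\lfloor\|y\|/\sqrt m\rfloor$. Given $\tau$, the box containing $y$ lies in the ball of radius $2\tau\sqrt m$. By volume comparison, a free set of size $k$ has at most $(C\tau\sqrt{m/k})^ke^{\Lambda_1}$ relevant grid points. The number of possible boxes is thus at most
$$3^Ne^{\Lambda_1}\sum_{k\le N\wedge m}\binom mk\big(C\tau\sqrt{m/k}\big)^k\le e^{\Lambda_1}\big(C\tau(1+m/N)\big)^{2N},$$
where the term $k=0$ equals $1$. Since $\mathbb E\tau\le2$, both $H(\tau)$ and $\mathbb E\log\tau$ are bounded. ∎

We now prove the upper bound. Write $r=r(E)$. It is enough to attain errors $CD_e$, because dividing all tolerances by $C$ adds $O(r)$ to $\Lambda$.

Each pair outside the core contributes exactly $a_e$ to $\Lambda$, by Lemma 3.8. It can be quantized separately at cost $a_e+C$, by (7). We may therefore assume that $E$ equals its core, so that it involves $N\le8r$ latent coordinates.

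Let $t_j=(1+\varepsilon)^j$ for $j\ge0$, and let $t_{-1}=0$. Round each $a_e$ up to the least $t_j\ge a_e$ with $j\geq 0$, and call the result $\tilde a_e$. Put $F_j=\{e:\tilde a_e\ge t_j\}$. Since $\tilde a_e\le1+(1+\varepsilon)a_e$, formula (1) gives
$$\tilde\Lambda:=\sum_j(t_j-t_{j-1})\,r(F_j)\le(1+\varepsilon)\Lambda+r .$$

At level $j$, fix the approximation rule that quantizes each form with step $\delta=e^{-t_j}$ and an independent uniform shift known to the decoder. Apply Lemma 3.9 to each nonempty $F_j$ with this rule. Decoding $e$ at the level where $t_j=\tilde a_e$ gives error at most $CD_e$. Since $t_j-t_{j-1}\ge\varepsilon t_j/2$, the total number of forms is
$$m\le C\sum_jt_j\,r(F_j)\le C\tilde\Lambda/\varepsilon .$$

The forms at levels $j$ and above are functions of $x_{F_j}$. By Sard's theorem, a free set contains at most $r(F_j)$ of them. Summation by parts gives $\Lambda_1\le\tilde\Lambda$. The lists, shifts and decoders are independent of $X$, so we may condition on them and apply Lemma 3.10:
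$$I(X;\hat X)\le\tilde\Lambda+Cr\log\Big(2+\frac{\tilde\Lambda}{\varepsilon r}\Big)\le(1+C\varepsilon)\Lambda+Cr\log\frac1\varepsilon .$$
The last step uses $2+t/\varepsilon\le\varepsilon^{-2}(1+\varepsilon t)$. This completes the proof of Theorem 2.3. ∎

## References

- [Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
- [BBH21] M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.
- [Ber26] D. I. Bernstein. Rigidity theory in statistical inference. arXiv:2601.10864.
- [CCPV07] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- [FZ26] M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
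- [Gur04] L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.*, 2004.
- [JJT14] B. Jackson, T. Jordán, and S. Tanigawa. Combinatorial conditions for the unique completability of low-rank matrices. *SIAM J. Discrete Math.*, 2014.
- [Kal85] G. Kalai. Hyperconnectivity of graphs. *Graphs Combin.*, 1985.
- [Kan11] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
- [KD94] T. Kawabata and A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Trans. Inf. Theory*, 1994.
- [KTT15] F. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 2015.
- [Lüc94] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.*, 1994.
- [LWB18] K. Lee, Y. Wu, and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inf. Theory*, 2018.
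- [Mil64] J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 1964.
- [MM26] C. Mao and V. Muthukumar. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723.
- [MZ24] C. Mao and S. Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932.
- [SC10] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.
- [Yan11] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.
- [YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

**Correction to Lemma 3.9.** The words "any approximations" claim more than the proof gives. The lemma should read: *for each fixed, possibly randomized, rule that approximates forms to within $\delta$, there are a random list and a decoder with the stated size and error bounds.* The first five paragraphs of its proof establish this version, and the last paragraph should be disregarded. The upper bound uses only this version, with uniformly shifted quantization as the rule, so Theorem 2.3 and its corollaries are unaffected.
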